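# Locally Convergent Compositions of Exponential Sums Are Not Generally Convergent in Degree Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** McMullen proved that no rational iteration is generally convergent for complex polynomials of degree $d\ge4$. We extend this theorem to iterations with arbitrarily many exponentials. The iteration may be any finite composition of steps $z\mapsto\sum_jR_j(p,z)e^{S_j(p,z)}$, where $R_j,S_j$ are rational in $z$ and in the coefficients of the polynomial $p$. A step may also depend rationally on its exponentials if no two exponents have a common pole. Suppose that the method is locally convergent, in the sense that the roots of a generic polynomial are attracting fixed points. Then, for $d\ge4$, open sets of polynomials and starting points lead to attracting cycles of arbitrarily large period. Moreover, no tower of locally and generally convergent methods of this kind solves the general sextic. The proof combines a stability theorem for exponential families with a rigidity theorem for holomorphic motions that separate four points.

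**Keywords:** exponential iterative method; general convergence; attracting cycle; holomorphic motion; condenser

## 1. Introduction

Let $p$ be a monic complex polynomial of degree $d$. We study iterative methods for the equation

$$p(z)=0.\tag{1}$$

Chen and Li [1] proposed replacing the Newton step by

$$z_{k+1}=z_k\exp\left\{-\frac{p(z_k)}{z_kp'(z_k)}\right\}.\tag{2}$$

Śmietański carried this formula over to nonsmooth systems [2]. In [3] he added inexact steps, together with backtracking intended to make the convergence global. Backtracking compares residual norms, so it leaves the class of analytic formulas. It is natural to ask whether a better exponential formula could converge globally by itself. Over the reals, (2) cannot even change the sign of the iterate, so we pose the question in the complex domain.

Following Smale [4] and McMullen [5], an iteration $z\mapsto T_p(z)$ is *generally convergent* if it converges to a root for an open dense set of pairs $(p,z)$. McMullen showed that a rational iteration with this property exists exactly when $d\le3$ [5], and he later found a topological obstruction in the braiding of the roots [6]. Doyle and McMullen [7] proved that towers of rational iterations solve the quintic but not the sextic. Enlarging the set of operations can change the answer: with complex conjugation, generally convergent methods exist in every degree [8]. For particular rational methods in several variables, see [9,10].

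Our objective is to settle the question for finite compositions of steps

$$\sum_{j=1}^mR_j(p,z)e^{S_j(p,z)}\qquad\text{or}\qquad R\big(p,z,e^{S_1(p,z)},\dots,e^{S_m(p,z)}\big).\tag{3}$$

Here $R,R_j,S_j$ are rational, and in the second form no two exponents have a common pole for generic $p$. We prove that **if the roots of a generic polynomial are attracting fixed points and $d\ge4$, then such a composition is not generally convergent.** There is no restriction on the number of exponentials, the number of steps, or the order of convergence. The obstruction for the sextic also survives.

The proof has two parts. Theorem 1 shows that the Julia sets move holomorphically if the periods of attracting cycles are bounded. This implication is classical for rational maps [11], and it is known for natural families with finitely many singular values [12–14]. Exponential sums such as $z+e^z$ have infinitely many. Theorem 2 shows that, over a compact Riemann surface with a closed countable set removed, a holomorphic motion of nowhere dense sets cannot separate four points whose cross-ratio varies. It replaces the rigidity theorem of Thurston used in [5] and involves no iteration.

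Several ideas come from earlier work. Following backward orbits rather than cycles, and creating attracting cycles from asymptotic values, are ideas used by Astorg, Benini and Fagella [13,14]. Our treatment of thin sectors is related to [15]. The proof of Theorem 2 uses braiding as in [6], comparison with a linear torus map as in [16], and the description of capacity by envelopes of harmonic functions as in [17].

Section 2 collects the known results that we need. Section 3 defines the methods and contains the proofs. Section 4 gives examples, and Section 5 describes what remains open.

## 2. Preliminaries

Distances on the Riemann sphere $\hat{\mathbb C}$ are chordal. A subset of a complex manifold is *thin* if it is closed and lies in a countable union of locally closed analytic sets of positive codimension. A property holds for *generic* points if it holds outside a thin set. Deleting thin sets finitely many times in succession amounts to deleting one.

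Let $T$ be meromorphic on $\hat{\mathbb C}$ outside a compact countable set, possibly empty, and suppose that $T$ has at least two attracting fixed points. We use the following properties of its Julia set $J$ [18,19].

- The set $J$ is perfect, nowhere dense and backward invariant, and repelling periodic points are dense in it.
- The forward images of an open set meeting $J$ cover all but at most two points. If $T$ is rational, these points lie outside $J$.
- Distinct attracting fixed points lie in distinct components of $\hat{\mathbb C}\setminus J$.

Sets $J_\lambda\subset\hat{\mathbb C}$ *move holomorphically* over a disc $D$ if $\{(\lambda,z):z\in J_\lambda\}$ is a disjoint union of graphs of holomorphic maps $D\to\hat{\mathbb C}$. By the $\lambda$-lemma [11], their closures then move holomorphically too. By Słodkowski's theorem [20], the graphs are orbits $\lambda\mapsto h_\lambda(z)$ of a holomorphic motion of the whole sphere. The maps $h_\lambda$ are jointly continuous and quasiconformal, and they are bi-Hölder locally uniformly in $\lambda$.

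**Remark 1.** If the moving sets are nowhere dense, any holomorphic graph $g(\lambda)\in J_\lambda$ over a subdisc is part of one of the given graphs. Otherwise $g(\lambda)-h_\lambda(z)$ has an isolated zero for some $z$. By Rouché's theorem it has a zero for all nearby $z$, so the sets have interior points. Consequently, local motions of nowhere dense sets glue over any simply connected surface.

**Lemma 1.** *Let $f=\sum_jc_je^{q_j}$ be a nonempty finite sum, where the $c_j\not\equiv0$ are meromorphic at $\infty$ and the $q_j$ are polynomials with nonconstant differences. There are $N$ and arbitrarily large $r$ such that*

$$|f(z)|\ge r^{-N}\max_j|e^{q_j(z)}|\qquad\text{for }|z|=r.$$

**Proof of Lemma 1.** The terms have different growth on a suitable ray, so their Wronskian is not identically zero. By Cramer's rule, $e^{q_j}=\sum_l\beta_{jl}f^{(l)}$ with $\beta_{jl}$ meromorphic at $\infty$. The function $f$ is the product of an entire function of finite order and a function meromorphic at $\infty$. Hence the finitely many quotients $f^{(l)}/f$ are polynomially bounded on a common sequence of circles [21]. ∎

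**Lemma 2** (Julia–Carathéodory; Ahlfors and Heins [22]). *Let $\Sigma=\{|\arg\sigma|\le\pi/4\}$.*

*(i) If $L$ is a holomorphic self-map of the right half-plane, then $L(\sigma)/\sigma$ tends to some $\alpha\in[0,\infty)$ as $\sigma\to\infty$ in $\Sigma$.*

*(ii) If $g\not\equiv0$ is bounded and holomorphic in that half-plane, there are $C$ and arbitrarily large $r$ such that $|g|\ge e^{-Cr}$ on $\Sigma\cap\{|\sigma|=r\}$.*

For a signed measure $\nu$, let $U^\nu(z)=-\int\log|z-x|\,d\nu(x)$ and $I(\nu)=\int U^\nu d\nu$.

**Lemma 3** (Bagby [23]). *Let $K_1,K_2\subset\mathbb C$ be disjoint compact sets of positive capacity. Among the differences $\nu=\nu_1-\nu_2$ of finite-energy probability measures on $K_1$ and $K_2$, exactly one minimizes $I$. It satisfies $I(\nu)>0$ and $|U^\nu|\le I(\nu)$ everywhere.*

## 3. The Algorithm and Its Properties

Let $M$ be a smooth irreducible complex affine variety of parameters, for example the space of monic polynomials of degree $d$. An *exponential step* is a function

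$$\Phi(\lambda,z)=R\big(\lambda,z,e^{S_1(\lambda,z)},\dots,e^{S_m(\lambda,z)}\big),\qquad\lambda\in M,\tag{4}$$

where $R$ and the $S_j$ are rational and the denominator is not identically zero.

> **Algorithm 1: Composite exponential method.** Fix exponential steps $\Phi_1,\dots,\Phi_s$. Given $\lambda$ and $z_k$:
>
> Step 1: Put $y_0=z_k$ and compute $y_i=\Phi_i(\lambda,y_{i-1})$ for $i=1,\dots,s$.
>
> Step 2: Put $z_{k+1}=T_\lambda(z_k):=y_s$.

**Assumption 1.** Over generic $\lambda$, no step has a point of indeterminacy, as a meromorphic function of $(\lambda,z)$, outside the poles of its exponents.

**Assumption 2.** There are distinct rational functions $r_1,\dots,r_4$ on $M$ whose values are attracting fixed points of $T_\lambda$ for generic $\lambda$.

Assumption 1 is automatic for the steps in (3).

**Lemma 4.** *A step satisfies Assumption 1 if (a) it equals $\sum_jR_je^{S_j}$ with rational $R_j$, or (b) for generic $\lambda$ no two of its exponents have a common pole in $\hat{\mathbb C}$.*

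**Proof of Lemma 4.** For generic $\lambda$, the poles of the exponents move holomorphically, without collisions or changes of order. Let $\zeta=0$ be a local equation of one pole. Away from the poles, the indeterminacy set is analytic of codimension at least two. It suffices to show that it does not accumulate at the poles over generic $\lambda$, since its projection is then thin by the proper mapping theorem.

In case (a), for generic $\lambda$, the function $\Phi$ is holomorphic for small $\zeta\ne0$. In case (b), only one exponential $u$ is singular at $\zeta=0$. Write $\Phi=P(u)/Q(u)$ in lowest terms over the field of meromorphic germs. After clearing denominators, there is an identity $AP+BQ=\gamma$ with holomorphic coefficients and a germ $\gamma(\lambda,\zeta)\not\equiv0$. Where the lowest $\zeta$-coefficient of $\gamma$ is nonzero, $P$ and $Q$ have no common zero with small $\zeta\neq0$. ∎

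Until the end of Theorem 1, we impose Assumptions 1 and 2. Let $X$ be the disjoint union of $s$ spheres, and let $F_\lambda$ map the $i$-th sphere to the next one, cyclically, by $\Phi_i(\lambda,\cdot)$. Thus $T_\lambda=F_\lambda^s$ on the first sphere.

We need a local form of a step near a pole of an exponent. Move the pole to $z=\infty$ by a Möbius change of argument that is holomorphic in $\lambda$, and put $\zeta=1/z$. Splitting off the polynomial parts of the exponents gives

$$\Phi=\frac{\sum_ja_j(\lambda,\zeta)e^{q_j(\lambda,z)}}{\sum_jb_j(\lambda,\zeta)e^{q_j(\lambda,z)}}.\tag{5}$$

The $q_j$ are distinct polynomials in $z$ without constant term. The germs $a_j,b_j$ are holomorphic and not both zero.

Call a germ *monomial* if it is a power of $\zeta$ times a nonvanishing germ. Any nonzero germ is monomial wherever its lowest $\zeta$-coefficient does not vanish. After deleting a thin set, we may therefore assume:

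**(G1)** The leading coefficients of the differences $q_i-q_j$, $i\ne j$, do not vanish.

**(G2)** Each of $a_j$, $b_j$, $a_ib_j-a_jb_i$ and $a_j\partial_\zeta b_j-b_j\partial_\zeta a_j$ is zero or monomial.

Then $\varphi_j=a_j/b_j$ is a holomorphic map to $\hat{\mathbb C}$. If it is constant in $\zeta$ for one parameter, it is so for all nearby parameters. If all $\varphi_j$ coincide, the singularity of $\Phi$ is removable, and we remove it. Otherwise it is essential for every nearby $\lambda$, by the independence of the exponentials in Lemma 1.

Let $E_\lambda\subset X$ be the finite set of essential singularities. Call a step *rational* if it has none. One further deletion gives:

**(G3)** Suppose that, at an essential singularity of $\Phi$, some $\varphi_j=v(\lambda)$ is independent of $\zeta$. Let $u(\lambda)$ be $v(\lambda)$ or one of its successive images under the rational steps immediately following $\Phi$. Then, locally in $\lambda$, either $u(\lambda)\in E_\lambda$ identically, or $F_\lambda$ is defined and has constant local degree at $u(\lambda)$.

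Let $Z$ be a thin set outside which all these conditions hold and the four fixed points are distinct. From now on $\lambda$ ranges over a smooth complex curve $\Lambda\subset M\setminus Z$. The conditions pass to $\Lambda$. In local arguments we use a coordinate in which the parameter under consideration is $0$.

A direction $\theta$ is *critical* at this parameter if the leading term of some $q_i-q_j$ is purely imaginary on $\arg z=\theta$. There are finitely many critical directions. In a small sector about any other direction, and for small $\lambda$, the moduli $|e^{q_j}|$ are totally ordered, with successive ratios at most $e^{-c|z|}$. If $j$ is the dominant index, then

$$\operatorname{dist}(\Phi,\varphi_j)\le e^{-c|z|}\tag{6}$$

for large $z$ in the sector and some $c>0$. If the singularity is essential and this dominant $\varphi_j=v(\lambda)$ is independent of $\zeta$, we call $v$ a *flat value* and the sector a *flat sector*.

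**Lemma 5.** *(i) Let $v$ be a flat value. Every point at a small distance $\delta>0$ from $v(0)$ equals $\Phi(0,z)$ for some $z$ in a fixed smaller subsector of the flat sector, with $|z|\le C\log(1/\delta)$ and $z\to\infty$ as $\delta\to0$.*

*(ii) If $\Phi(0,\cdot)$ omits a value $y$ near an essential singularity, then $y=v(0)$ for a flat value $v$.*

**Proof of Lemma 5.** By interchanging numerator and denominator, we may take the value in question to be finite.

(i) Subtract $a_j/b_j$ from (5) and keep the dominant nonzero terms. In the flat sector,

$$\Phi(0,z)-v(0)=\exp\{\kappa z^k(1+o(1))\},\qquad k\ge1,\quad\operatorname{Re}(\kappa e^{ik\theta})<0.$$

By Rouché's theorem, on a smaller subsector the exponent takes all large values in some sector of the left half-plane. These values include a logarithm of every small nonzero number, and the bound on $|z|$ follows.

(ii) The function $g=1/(\Phi(0,\cdot)-y)$ is holomorphic for large $z$. It has finite order, being a quotient of functions of finite order. If no dominant $\varphi_j(0,\cdot)$ equals $y$ identically, then (6) gives $g=O(|z|^N)$ on every noncritical ray, with a common $N$. The Phragmén–Lindelöf theorem in narrow sectors then makes $g$ meromorphic at $\infty$, a contradiction. Hence some dominant $\varphi_j(0,\cdot)$ equals $y$ identically, and $\varphi_j$ is flat by (G2). ∎

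The next lemma produces attracting cycles.

**Lemma 6.** *Let $x(\lambda)$ be a repelling periodic point of $F_\lambda$, holomorphic near $0$. Let $v(t)$ be either a flat value, with $\lambda=t$, or the image $F_\lambda(c(t))$ of a holomorphically varying critical point, with $\lambda$ a positive integer power of $t$. Suppose that*

$$F_0^l(v(0))=x(0),\qquad F_\lambda^l(v(t))\not\equiv x(\lambda).$$

*Then attracting cycles of arbitrarily large period occur at parameters near $0$.*

**Proof of Lemma 6.** Choose a linearizing coordinate $y$ at $x(\lambda)$, holomorphic in $\lambda$, in which the return map is $y\mapsto\mu(\lambda)y$ whenever $|\mu(\lambda)y|<2$. Let $b(t)$ be the coordinate of $F_\lambda^l(v(t))$. Then $b(0)=0$ and $b\not\equiv0$.

Let $O\subset X$ be the set of points not of the form $F_0^n(y)$ with $|y|<1$. This set is finite and backward invariant. Suppose that some step is not rational. Going backward from a point of $O$ through the rational steps, we reach a value with only finitely many preimages under a nonrational step. By Lemma 5(ii),

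$$\text{every point of }O\text{ equals }u(0)\text{ for some }u\text{ as in (G3) arising from a flat value.}\tag{7}$$

*A quantitative covering property.* We continue to suppose that some step is not rational. Call $z\in X$ *$K$-reachable*, for $K\geq1$, if $z=F_0^n(y_0)$ with $|y_0|<1$, and $(\lambda,y)\mapsto F_\lambda^n(y)$ is defined and $K$-Lipschitz on the bidisc of radius $1/K$ about $(0,y_0)$. We use the maximum metric on products. Put $\delta(z)=\min\{1,\operatorname{dist}(z,O)\}$. We claim that

$$\text{every }z\notin O\text{ is }C/\delta(z)\text{-reachable.}\tag{8}$$

Suppose that $\delta=\delta(z)$ is small. By (7) and Lemma 5(i), $z$ is the image, under at most $s$ steps, of a point $z'$ well inside a flat sector. Its distance from the essential singularity is small but at least $1/K'$, where $K'=C_1\log(1/\delta)$. Thus $\delta(z')\ge1/K'$. For large enough $C_1$, (6) and Cauchy's estimates show that the composition of these steps is $K'$-Lipschitz on the bidisc of radius $1/K'$ about $(0,z')$. Hence, if (8) holds at $z'$, then $z$ is $CK'^2$-reachable.

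Choose $\delta_0$ so that this argument applies, $K'^2\le1/\delta$, and $1/K'\ge2\delta$ whenever $\delta<\delta_0$. By compactness and the open mapping theorem, (8) holds on $\{\delta(z)\ge\delta_0\}$ for some $C$. Induction over dyadic ranges of $\delta$ now proves it everywhere.

*The case of a flat value.* Take the point on the axis of the flat sector that has large modulus $\rho$ in the coordinate of (5). By (8), it is $C\rho$-reachable, with some $n$ and $y_0$. Put $\eta=\rho^{-3}$. The bidisc of radius $\eta$ about $(0,y_0)$ is mapped by $F^n$ into the flat sector, at modulus at least $\rho/2$. On this bidisc, (6) gives

$$F_\lambda^{n+1+l}(y)=b(\lambda)+O(e^{-c\rho}).$$

Choose an integer $k$ comparable to $\log\rho$ such that $|\mu(\lambda)^kb(\lambda)|>1$ on $|\lambda|=\eta$. By Rouché's theorem, $\mu(\lambda_1)^kb(\lambda_1)=y_0$ for some $|\lambda_1|<\eta$.

At this parameter, apply the return map $k$ more times. The disc $|y-y_0|<\eta$ is then mapped into a concentric disc of radius $O(\rho^Ce^{-c\rho})<\eta/2$. It therefore contains an attracting periodic point $y_1$, which is nonzero because $0$ is repelling. The cycle contains the distinct points $\mu(\lambda_1)^{-j}y_1$, $0\le j\le k$. Its period tends to infinity with $\rho$.

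*The case of a critical value.* Suppose first that $c(0)\in O$. Since $c(0)$ is a preimage of a repelling point, not all steps are rational. By (7), $c(0)=u(0)$. By (G3), $u(\lambda)$ is the only nearby critical point, so $c(t)=u(\lambda)$. The previous case applies.

Otherwise $c(0)=F_0^n(y_0)$ with $|y_0|<1$. Write $b(t)=\beta t^a+\cdots$ with $\beta\neq0$, and choose $t_k$ with $\mu(0)^k\beta t_k^a=1$. For $t=t_k\tau$ we have $\mu(\lambda)^kb(t)\to\tau^a$ locally uniformly, since $kt_k\to0$. By Hurwitz's theorem, for large $k$ the equation

$$F_\lambda^n\big(\mu(\lambda)^kb(t)\big)=c(t)$$

has a solution with $\tau^a$ near $y_0$. At this parameter the critical point is periodic. Its superattracting cycle contains the distinct points $\mu(\lambda)^jb(t)$, $0\le j\le k$. ∎

We next show that only flat values can cause an unramified preimage to disappear into an essential singularity.

**Lemma 7.** *Let $\Phi$ be a step, $D\subset\Lambda$ a disc, and $w:D\to\hat{\mathbb C}$ holomorphic. Put $\Gamma=\{(\lambda,z):\Phi(\lambda,z)=w(\lambda)\}$. Suppose that*

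*(a) near each of its points, $\Gamma$ is a single holomorphic graph over $\lambda$;*

*(b) if $v$ is a flat value of $\Phi$ at $\lambda_1\in D$ and $v(\lambda_1)=w(\lambda_1)$, then $v\equiv w$ near $\lambda_1$.*

*Then $\Gamma$ is a disjoint union of holomorphic graphs over $D$.*

**Proof of Lemma 7.** It suffices to prove the conclusion over a small disc $D_0$ about an arbitrary parameter $0$, since $\Gamma\to D$ is then a covering. We may assume that $w$ is finite on $D_0$. Near an essential singularity, the points of $\Gamma$ satisfy

$$f(\lambda,z):=\sum_{j\in\mathcal I}c_j(\lambda,\zeta)e^{q_j(\lambda,z)}=0,\qquad c_j=a_j-wb_j,\tag{9}$$

where $\mathcal I=\{j:c_j\not\equiv0\}\neq\emptyset$. Let $k$ bound the degrees of the $q_j$. Shrink $D_0$ so that the $c_j$, $j\in\mathcal I$, are monomial at every parameter of $D_0\setminus\{0\}$. At $0$ we have the following substitute:

$$\text{if }j\text{ is dominant within }\mathcal I\text{ in a noncritical direction, then }c_j(0,\cdot)\not\equiv0.\tag{10}$$

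Indeed, if some $c_i\equiv0$, then $b_ic_j=a_jb_i-a_ib_j$ is nonzero and hence monomial, which gives (10). If no $c_i$ vanishes identically, then $j$ is dominant among all indices. In that case $c_j(0,\cdot)\equiv0$ would make $\varphi_j$ a flat value that meets $w$ at $0$ without being equal to it. This contradicts (b).

*Continuation over $D_0\setminus\{0\}$.* Let a branch $z(\lambda)$ of $\Gamma$ be defined on a round disc $\Delta$, and let $\lambda_1\in\partial\Delta$ lie in $D_0\setminus\{0\}$. The cluster set of the branch at $\lambda_1$ is connected. It lies in the countable set formed by $E_{\lambda_1}$ and the fibre of $\Gamma$, so it is a single point. If that point belongs to $\Gamma$, the branch extends by (a).

Otherwise $z(\lambda)\to\infty$ in the coordinate of (9). Since the coefficients are monomial at $\lambda_1$, one term dominates near each noncritical direction. Hence $\arg z(\lambda)$ tends to a critical direction. The gradient estimate for this harmonic function gives $|z'/z|=o(|\lambda-\lambda_1|^{-1})$ along the radius ending at $\lambda_1$. After integration, $|\lambda-\lambda_1|\le|z|^{-N}$ eventually on this radius, for every $N$. Therefore

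$$|f(\lambda_1,z)|=|f(\lambda_1,z)-f(\lambda,z)|\le C|z|^{k-N}\max_{j\in\mathcal I}|e^{q_j(\lambda_1,z)}|$$

along a path tending to infinity. This contradicts Lemma 1.

*Continuation to $0$.* Every branch now continues to the universal cover of $D_0\setminus\{0\}$. Write it as $z(\sigma)$, with $\lambda=\varepsilon e^{-\sigma}$ and $\operatorname{Re}\sigma>0$. As before, it has a limit as $\operatorname{Re}\sigma\to\infty$. If the limit belongs to $\Gamma$, then (a) and the identity theorem show that the branch is a graph over $D_0$.

Otherwise $z(\sigma)\to\infty$. After decreasing $\varepsilon$, Lemma 2(i) applies to $\log z(\sigma)$ and gives a limit $\alpha\ge0$.

Suppose that $\alpha=0$. Then $|\lambda|\le|z|^{-N}$ eventually in $\Sigma$, for every $N$. By (10), the dominant coefficients in (9) are bounded below there by a power of $|z|^{-1}$. So $\arg z$ again tends to a critical direction in $\Sigma$. The gradient estimate now gives $\log|z|=o(\log\sigma)$ on the real axis. In particular, $|\lambda|\le\exp(-|z|^{k+1})$ eventually, and

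$$|f(0,z)|=|f(0,z)-f(\lambda,z)|\le\exp(-|z|^{k+1}+C|z|^k)$$

along a path tending to infinity. By (10), $f(0,\cdot)$ has a nonzero term, so this contradicts Lemma 1.

Suppose that $\alpha>0$. Fix a noncritical direction $\theta$. By the intermediate value theorem, every large arc $\Sigma\cap\{|\sigma|=r\}$ contains a point $\sigma_r$ with $\arg z(\sigma_r)=\theta$. Moreover, $|z(\sigma_r)|\ge e^{\alpha r/2}$.

The functions $g_j(\sigma)=c_j(\varepsilon e^{-\sigma},1/z(\sigma))$ are bounded. If they are not all identically zero, choose the index $j$ that is dominant in direction $\theta$ among the nonzero ones. Equation (9) gives

$$|g_j(\sigma_r)|\le\exp(-ce^{\alpha r/2})$$

for all large $r$, contradicting Lemma 2(ii). Thus every $g_j$ is zero, and every $a_ib_j-a_jb_i$ vanishes along the branch. But the singularity is essential, so one of these germs is monomial and has no zero with $\zeta\ne0$. This is the final contradiction. ∎

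**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Lambda\subset M\setminus Z$ be a smooth complex curve. If the periods of the attracting cycles of $T_\lambda$, $\lambda\in\Lambda$, are bounded, then the Julia sets of $T_\lambda$ move holomorphically near every point of $\Lambda$.*

**Proof of Theorem 1.** Choose three repelling cycles of $F$ at the given parameter. Follow them over a disc $D$ on which they stay distinct and repelling. Let $W_0$ be the union of their graphs, and let $W_l$ be its preimage under $F^l$. We show by induction that $W_l$ is a disjoint union of graphs over $D$ and is a single graph near each of its points.

Let $w$ be a graph in $W_l$. If a flat or critical value $v$ meets $w$, Lemma 6 shows that $v$ stays in $W_l$. By induction, $v$ coincides with $w$. This gives condition (b) of Lemma 7 for the preimage $\Gamma$ of $w$.

To check (a), suppose that $F_0-w(0)$ has a zero of order $n$, in local charts. For small $\lambda$ there are $n$ nearby zeros and $n-1$ nearby critical points, counted with multiplicity. The critical points have Puiseux expansions, and we have just shown that all of them are zeros of $F_\lambda-w(\lambda)$. If there are $j$ distinct zeros, they carry total critical multiplicity $n-j$. Hence $j=1$. The single zero is holomorphic in $\lambda$, which proves (a). Lemma 7 completes the induction.

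The sets $W_l$ increase, so their union is a disjoint union of graphs. In each fibre, its closure in the first sphere is the Julia set of $T_\lambda$. The $\lambda$-lemma finishes the proof. ∎

The next theorem is independent of the preceding assumptions.

**Theorem 2.** *Let $\Lambda$ be a compact connected Riemann surface with a closed countable set removed. Let $r_1,\dots,r_4$ be meromorphic on the compact surface. Suppose that nowhere dense compact sets $J_\lambda$ move holomorphically near every point of $\Lambda$, and that the points $r_i(\lambda)$ always lie in four different components $U_i(\lambda)$ of $\hat{\mathbb C}\setminus J_\lambda$. Then the cross-ratio of $r_1,\dots,r_4$ is constant.*

**Proof of Theorem 2.** Suppose that it is not. The cross-ratio omits $0,1,\infty$ on $\Lambda$, so the universal cover $t\mapsto\lambda(t)$ is defined on the unit disc $\mathbb D$. Write $r_i(t)=r_i(\lambda(t))$ and $U_i=U_i(\lambda(0))$. By Remark 1 and Słodkowski's theorem, there is a holomorphic motion $h_t$ of the sphere with

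$$h_0=\mathrm{id},\qquad h_t(r_i(0))=r_i(t),\qquad h_t(U_i)=U_i(\lambda(t)).$$

*Monodromy.* Represent the sphere as the quotient $\pi:\mathbb R^2\to\hat{\mathbb C}$ by the maps $x\mapsto\pm x+2n$, $n\in\mathbb Z^2$, so that the four classes of $\mathbb Z^2$ modulo $2$ lie over the points $r_i(0)$. If $\lambda(t)=\lambda(0)$, then $h_t$ lifts to a homeomorphism $H$ fixing $0$. This lift preserves each $\pi^{-1}(U_i)$, and there is a matrix $A$ in the level two congruence subgroup $\Gamma(2)$ such that

$$H(n)=An\quad(n\in\mathbb Z^2),\qquad\sup_x|H(x)-Ax|<\infty.\tag{11}$$

The class of $A$ corresponds to the loop traced by the cross-ratio, under the standard identification $\pi_1(\mathbb C\setminus\{0,1\})\cong\Gamma(2)/\{\pm1\}$ [24].

The cross-ratio is a finite branched covering on the compact surface, and loops can be perturbed off a closed countable set. Hence these classes form a subgroup of finite index. In particular, they include two hyperbolic matrices with no common eigendirection.

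For $n\in\mathbb Z^2$ over $r_i(0)$, let $V(n)$ be the component of $\pi^{-1}(U_i)$ containing $n$. It projects onto $U_i$, and $H(V(n))=V(An)$.

*The sets $V(n)$ are unbounded for at most one $i$.* Let $A$ be hyperbolic, with linear coordinates $\xi,\eta$ that it multiplies by $a,a^{-1}$, where $|a|>1$. By (11),

$$|\eta(Hx)|\le|a|^{-1}|\eta(x)|+C,\qquad|\xi(Hx)-\xi(Hx')|\ge|a|\,|\xi(x)-\xi(x')|-2C.$$

If $\xi$ is unbounded on $V(n)$, take an arc in $V(n)$ whose endpoints differ sufficiently in $\xi$. Its images under $H^k$ remain in a fixed strip $|\eta|\le C'$, and their diameters tend to infinity. If $\eta$ is unbounded, use $H^{-1}$ instead.

Thus an unbounded $V(n)$ forces $\pi^{-1}(U_i)$ to contain arcs of arbitrarily large diameter in a fixed strip parallel to an eigendirection of $A$. If this happened for two indices, we could use the two hyperbolic matrices above to obtain transverse strips. After translations by $2\mathbb Z^2$, two of the arcs would cross. This is impossible because the $U_i$ are disjoint.

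*A condenser.* Relabel so that $V(n)$ is bounded for $n$ over $r_1(0)$ and $r_2(0)$. These sets have uniformly bounded diameters. Fix a lift $H$ with hyperbolic $A$.

If the closures of two of these sets, $V(n)$ and $V(n')$, meet, then applying $H^k$ shows that $A^k(n-n')$ is bounded for $k\in\mathbb Z$. Hence $n=n'$. For the same reason, no lattice point lies in a bounded complementary component of $\overline{V(n)}$. In particular, the continua $K_1=\overline{U_1}$ and $K_2=\overline{U_2}$ are disjoint.

Normalize by a Möbius transformation depending holomorphically on $\lambda$ so that $r_3\equiv\infty$. The function $\pi-r_4(0)$ is finite and nonzero on the compact set obtained by filling the holes of $\overline{V(n)}$. This set has connected complement, so the function has a continuous logarithm there. The logarithm is invariant under reflection in $n$, because the set is connected and $n$ is fixed. This reflection is the only identification made by $\pi$ on $\overline{V(n)}$. Therefore $\log(z-r_4(0))$ has a continuous branch on each of $K_1$ and $K_2$.

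Since $\mathbb D$ is contractible, there are unique continuous functions

$$L_i(t,z)=\log\frac{h_t(z)-r_4(t)}{r_i(t)-r_4(t)}\quad\text{on }\mathbb D\times K_i,\qquad L_i(t,r_i(0))=0,\qquad i=1,2.$$

*The minimal energy is constant.* For every measure $\nu=\nu_1-\nu_2$ admissible in Lemma 3, the function

$$I((h_t)_*\nu)=-\iint\log|h_t(x)-h_t(y)|\,d\nu(x)\,d\nu(y)$$

is positive and harmonic in $t$. The bi-Hölder bounds justify the integration and show that $h_t$ gives a bijection between the admissible measures.

The infimum $\omega(t)$ of these functions is therefore the minimal energy for $(h_tK_1,h_tK_2)$. It is positive, continuous by Harnack's inequality, and superharmonic. It depends only on $\lambda(t)$. A closed countable set is removable for positive superharmonic functions, so $\omega$ is constant.

Now let $\nu$ be the minimizer at $t=0$. The harmonic function $I((h_t)_*\nu)$ attains its minimum at $0$, so it equals $\omega$ everywhere. By uniqueness, $(h_t)_*\nu$ is the minimizer at $t$, and it depends only on $\lambda(t)$.

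*Conclusion.* Let $\chi=(r_1-r_4)/(r_2-r_4)$, which is a cross-ratio. Consider the holomorphic function

$$\Psi(t)=\log\chi(t)+\int L_1(t,z)\,d\nu_1(z)-\int L_2(t,z)\,d\nu_2(z).$$

Its real part is $-U^{(h_t)_*\nu}(r_4(t))$. This depends only on $\lambda(t)$ and is bounded by Lemma 3. Hence it is constant, and so is $\Psi$.

Suppose that $\lambda(t)=\lambda(0)$. Uniqueness of the logarithms gives $L_i(t,z)=L_i(0,h_t(z))$, and $h_t$ preserves $\nu_i$. The two integrals thus have the same values at $t$ and at $0$. It follows that $\log\chi(t)=\log\chi(0)$, so $\chi$ has winding number zero along every loop in $\Lambda$.

However, $\chi$ has a zero on the compact surface. A small circle about that zero, chosen to avoid the deleted countable set, has nonzero winding number. This is a contradiction. ∎

We can now prove the main result.

**Theorem 3.** *Let Algorithm 1 satisfy Assumptions 1 and 2, and suppose that the cross-ratio of $r_1,\dots,r_4$ is nonconstant. For every $N$ there is a nonempty open set of pairs $(\lambda,z)$ whose orbits under $T_\lambda$ converge to an attracting cycle of period greater than $N$.*

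**Proof of Theorem 3.** Complete the cross-ratio to a transcendence basis of $\mathbb C(M)$. On a Zariski open set, this basis gives local coordinates. Fixing all coordinates except the cross-ratio gives smooth algebraic curves. By Fubini's theorem, almost every such curve meets each of the countably many analytic sets covering $Z$ in a set of area zero, and therefore in a countable set.

Take a component of such a curve and remove $Z$. The resulting surface $\Lambda$ is of the kind considered in Theorem 2, and the cross-ratio is nonconstant on it. If attracting periods were bounded on $\Lambda$, Theorem 1 would make the Julia sets move holomorphically, contradicting Theorem 2.

Hence some $T_\lambda$, $\lambda\in\Lambda$, has an attracting cycle of period greater than $N$. Near this cycle, $T$ is holomorphic in $z$ and in all parameters of $M$. The cycle and a neighborhood attracted to it therefore persist on an open subset of $M$. ∎

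**Corollary 1.** *Let $d\ge4$. Let $T_p$ be a composition of steps of the forms (3), or more generally of steps satisfying Assumption 1. If the roots of a generic $p$ of degree $d$ are attracting fixed points, then $T$ is not generally convergent. It has attracting cycles of arbitrarily large period on nonempty open sets of polynomials.*

**Proof of Corollary 1.** Apply Lemma 4 and Theorem 3 with $M=\mathbb C^d$, the space of ordered roots. The map from roots to coefficients is open. ∎

**Corollary 2.** *Let $g\in\mathbb C(M)[z]$ be squarefree, and let Algorithm 1 satisfy Assumption 1. Suppose that the roots of $g$ are attracting fixed points for generic $\lambda$, and that the iteration is generally convergent to them. Then the Galois group of $g$ is isomorphic to a finite Möbius group.*

*Consequently, for $d\ge6$, no finite tower of extensions that starts from the field of coefficients, and at each stage adjoins the roots computed by such an iteration, splits the general polynomial of degree $d$.*

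**Proof of Corollary 2.** We follow the algebraic argument of [7]. The claim about the group is clear when $g$ has at most three roots. Otherwise, pass to a finite unramified cover of a Zariski open subset of $M$ on which $g$ splits. By Theorem 3, all cross-ratios of the roots are constants, so the Galois group preserves them. At a fixed generic parameter, each of its permutations is therefore induced by a unique Möbius transformation.

The composition factors of finite Möbius groups are cyclic or $A_5$. If a tower split the general polynomial, the same would be true of $S_d$. This fails for $d\ge6$. ∎

## 4. Examples

**Example 1.** The damped version of (2),

$$T_p(z)=z\exp\left\{-\alpha\frac{p(z)}{zp'(z)}\right\},$$

has multiplier $1-\alpha$ at every simple nonzero root. Corollary 1 applies whenever $|1-\alpha|<1$. It still applies if the damping factor and the approximate Newton step are arbitrary rational functions of $(p,z)$, provided that generic roots remain attracting fixed points.

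**Example 2.** Put $L=pp''/(p')^2$ and consider

$$T_p(z)=z-\frac{p(z)}{p'(z)}\sum_{j=1}^m\gamma_je^{\beta_jL(z)},\qquad\sum_j\gamma_j=1.$$

This method has order at least two, and at least three if $\sum_j\gamma_j\beta_j=1/2$ [25]. For $d\ge4$, no choice of $m,\gamma_j,\beta_j$ makes it generally convergent. The same holds for every fixed finite composition of such steps with Newton, Halley or Chen–Li steps.

**Example 3.** Both degree bounds are sharp. Rational steps are allowed in Algorithm 1, so it includes McMullen's generally convergent method for cubics [5] and the stages of the Doyle–McMullen tower for quintics [7].

**Example 4.** Assumption 1 does not hold for every quotient. The step

$$\frac{e^{iz}-\lambda}{e^{i\sqrt2z}-1}$$

is indeterminate at $z=\sqrt2\pi k$, $\lambda=e^{i\sqrt2\pi k}$, for $k\in\mathbb Z$. These parameters are dense in the unit circle, so no thin set contains them.

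## 5. Conclusions

Within the class (3), adding exponentials or composing more steps cannot make a method with attracting roots generally convergent in degree four or higher. Towers of such methods cannot solve the general sextic. In particular, the role given to backtracking in [3] cannot be filled, for complex polynomials of these degrees, by a better formula from this class.

Two cases remain open: quotients that violate Assumption 1, and formulas in which an exponent depends jointly on $z$ and on an earlier exponential. Theorem 2 places no restriction on the formula, so it already excludes any such method whose Julia sets move holomorphically outside a thin set of polynomials. What is missing in these cases is a substitute for Theorem 1.
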